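# A cube root law and a uniform improvement of kernel smoothing for rose diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract** A rose diagram can be smoothed by averaging the areas of its sectors, which is kernel density estimation, or by averaging some other function of its radii. We show that averaging areas is inefficient for the mean integrated square error (MISE) of the radius, which is a Hellinger risk. For every positive, twice continuously differentiable, nonuniform density, the asymptotically best power of the density to average is the cube root. We then construct an explicit correction of the kernel estimator that needs no assumption on the density. For the usual symmetric unimodal kernels and deterministic bandwidths between $n^{-1+\gamma}$ and $n^{-\gamma}$, it has strictly smaller MISE for every density, once $n$ exceeds a bound independent of the density. At the usual bandwidth orders, it removes a positive fraction of the MISE for the smooth densities above and for radii of bounded variation with a jump. The corrected diagram has area less than one. Finally, no estimator that dominates a kernel estimator with bandwidth of order $n^{-1/5}$ can improve its rate at even one of these smooth densities.

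**Keywords** Rose diagram · Circular data · Kernel density estimator · Hellinger distance · Inadmissibility

## 1 Introduction

Let $\theta_1,\dots,\theta_n$ be independent directions with density $f$ on the circle $[0,2\pi)$, and let $P_n$ be their empirical distribution. A rose diagram with bin width $b$ gives the radius $\sqrt{2v_k/(nb)}$ to a bin with frequency $v_k$. Tsuruta and Sagae (2023) treated this radius as an estimator of $r:=\sqrt{2f}$, with the criteria

$$\mathrm{ISE}[\hat r]:=\int_0^{2\pi}(\hat r-r)^2d\theta,\qquad \mathrm{MISE}[\hat r]:=\mathrm E\,\mathrm{ISE}[\hat r].$$

Up to a constant factor, these are the squared Hellinger loss and its risk. They obtained the rate $n^{-2/3}$ and improved it to $n^{-4/5}$ by interpolating the radii. The latter is also the rate of the circular kernel estimator (Hall et al. 1987), whose radius is

$$\hat r_K:=\sqrt{2K*P_n}. \tag{1}$$

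They proposed the theory of the moving average rose diagram (Munro and Blenkinsop 2012) as a further problem.

These smoothers differ in a way that their rates do not show. Estimator (1) and the moving average diagram average areas, whereas the polygon rose diagram averages radii. This study asks whether one choice is always better, and whether the standard estimator (1) can be improved without a loss at any density.

Kanazawa (1993) gave the asymptotic Hellinger risk of the kernel estimator, and Birgé et al. (2015) gave nonasymptotic bounds. Brown et al. (2010) smoothed square roots of counts to stabilize the variance. Many methods improve the rate for sufficiently smooth densities (Abramson 1982; Jones et al. 1995; Tsuruta and Sagae 2017), but Theorem 5 below shows that no such method dominates (1). Improvements valid for every square integrable density are known under $L_2$ loss. They apply when the Fourier transform of the kernel leaves $[0,1]$ (Cline 1988), or when the estimate is not a density (Glad et al. 2003). In the normal mean problem, by contrast, symmetric linear smoothers with eigenvalues in $[0,1)$ are admissible (Cohen 1966).

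The closest result is due to Hall and Tao (2002). They used integration by parts to show that, under $L_2$ loss and for smooth densities, the kernel estimator has smaller asymptotic integrated squared bias than the local log-linear estimator. Section 2 uses the same device. Under the present loss, it reverses their ranking and identifies the cube root as the best power for all smooth positive densities simultaneously.

Our main result is Theorem 3. We find an exact form of this integration by parts, which holds at every bandwidth and for every distribution, including $P_n$. It gives a correction of (1) that has smaller MISE for every density, for all sufficiently large $n$. The density may vanish, jump or be unbounded. Shrinking an estimator slightly can always give a negligible gain in Hellinger risk. The gain here is of the same order as the risk in the two cases covered by Theorem 4. We know of no earlier domination of this size for a nonnegative kernel such as the von Mises kernel.

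Section 2 compares the scales of averaging. Section 3 gives the domination theorem and its limits. Section 4 evaluates the gain for the von Mises density, and Sect. 5 concludes. The longer proofs are in the appendices.

## 2 Optimal scale of the moving average rose diagram

Section 2.1 treats powers of the density, and Sect. 2.2 treats general transformations. Functions are extended periodically, unmarked integrals are over the circle, and $R(g):=\int g^2$. The kernel $K=K_n$ is nonrandom. We define its bandwidth $h$ by

$$h^2:=\frac12\int_{-\pi}^{\pi}x^2K(x)dx.$$

Each result states which of the following assumptions it needs.

(A1) $K$ is a symmetric probability density on $[-\pi,\pi]$, nonincreasing in $|x|$, and $K(0)\le C_0/h$ for a fixed $C_0$.

(A2) $h\asymp n^{-1/5}$, and $\int_{\delta<|x|\le\pi}x^2K(x)dx=o(h^2)$ for every $\delta>0$.

(A3) $f$ is positive and twice continuously differentiable.

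The uniform, triangular, Epanechnikov, wrapped normal and von Mises kernels satisfy the kernel conditions.

### 2.1 Power scales

A *scale* is a three times continuously differentiable function $\varphi$ on $(0,\infty)$ with $\varphi'>0$.

**Definition 1** Let $\hat r_b$ be the rose diagram with $\lceil\sqrt n\rceil$ equal bins, with any zero frequency replaced by one. The moving average rose diagram on the scale $\varphi$ is

$$\hat r_\varphi:=\varphi^{-1}\{K*\varphi(\hat r_b)\}.$$

**Theorem 1** *Assume (A1)–(A3), and put $a:=\varphi''/\varphi'$ and $V_\varphi:=a^2-2a'/3$. Then*

$$\mathrm{MISE}[\hat r_\varphi]=J_\varphi h^4+\frac{\pi R(K)}n+o(n^{-4/5}), \tag{2}$$

*where*

$$J_\varphi:=\int\{r''+a(r)(r')^2\}^2=R(r'')+\int V_\varphi(r)(r')^4. \tag{3}$$

*The kernel estimator $\hat r_K$ satisfies (2) with $\varphi(\rho)=\rho^2$.*

The proof is in Appendix A. The variance does not depend on the scale, so only $J_\varphi$ matters.

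Averaging $f^p$ corresponds to $\varphi'(\rho)=\rho^{2p-1}$, where $p=0$ means the logarithm. Write $J_p$ for the resulting constant, and put

$$B(f):=\int\frac{(r')^4}{r^2}=32\int\{(f^{1/4})'\}^4.$$

For a general continuous density, we use the last expression and set $B(f)=\infty$ if $f^{1/4}$ is not absolutely continuous. Thus $B(f)>0$ unless $f$ is uniform. Substituting $a(\rho)=(2p-1)/\rho$ in (3) gives the cube root law.

**Corollary 1** *Under (A3),*

$$J_p=R(r'')-\frac19B(f)+4\Big(p-\frac13\Big)^2B(f). \tag{4}$$

*For every nonuniform $f$, the unique minimizer is $p=1/3$, and $J_{1/3}<J_{1/2}<J_0<J_1$.*

The inequality $J_{1/3}\ge0$ is the known bound $B(f)\le9R(r'')$; see Lions and Villani (1995) for inequalities of this type.

The same calculation applies to the polygon rose diagram. Since $\int r''(r')^2/r=B(f)/3$, the bias constant in Theorem 3 of Tsuruta and Sagae (2023) reduces to

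$$\{49R(r'')+15B(f)\}/2880.$$

The constant of the frequency polygon (Scott 1985), weighted by $1/(2f)$ for the present loss, is

$$49J_1/2880=\{49R(r'')+\tfrac{245}3B(f)\}/2880.$$

Interpolating radii therefore gives the smaller constant at every smooth positive nonuniform density.

### 2.2 General scales

A scale $\varphi_1$ *improves* $\varphi$ if $J_{\varphi_1}\le J_\varphi$ for all densities satisfying (A3), with strict inequality for at least one.

**Theorem 2** *No scale improves $\varphi$ if and only if*

$$\int_0^1\varphi'(\rho)^3d\rho=\int_1^\infty\varphi'(\rho)^3d\rho=\infty.$$

*The cube root of the density is the only power with this property.*

The proof is in Appendix B. It uses the classical substitution for positive solutions of a second-order differential inequality. The criterion resembles the recurrence criterion for admissibility of Brown (1971).

## 3 Improving the kernel estimator for every density

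Section 2 compares leading terms at smooth densities. We now drop all assumptions on $f$. Section 3.1 constructs the estimator, and Sect. 3.2 measures its gain.

### 3.1 The corrected radius

For $|x|\le\pi$, put

$$T(x):=\int_{|x|}^\pi K(u)du,\qquad L(x):=-\operatorname{sgn}(x)T(x),$$

with $L(0)=0$. On the circle, $L'=K-\delta_0$ in the sense of distributions.

**Definition 2** Let $0<\varepsilon\le1$. For a finite positive measure $\mu\neq0$, define

$$g:=K*\mu,\qquad G:=L*\mu,\qquad M:=h^{-1}\max(T*\mu),\qquad Q(\theta):=\frac2{h^2}\int_0^\theta Gg,$$

$$W:=Q-\min Q+(\inf g)^2+\varepsilon M^2,\qquad \psi:=\frac{G^2}{3h^2W},\qquad S:=\int\psi^2g.$$

A hat denotes these quantities for $\mu=P_n$. The corrected radius is

$$\tilde r:=\frac{\hat r_K}{1+\hat\psi}.$$

Because $L$ is odd and $K$ is even, $\int Gg=0$. Hence $Q$ and $W$ are continuous on the circle.

For a smooth density and small $\varepsilon$, we have $G\approx h^2f'$ and $W\approx f^2$. Division by $1+\psi$ then changes the leading bias from $h^2\{r''+(r')^2/r\}$ to $h^2\{r''-(r')^2/(3r)\}$, which is the bias on the cube root scale.

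The reason for using $W$ in place of $g^2$ is an exact identity. Let $\mu$ have an arbitrary density $f$. Then $G'=g-f$ and $W'=2Gg/h^2$, so integrating $(G^3/W)'$ around the circle gives

$$\int\psi(g-f)=2S. \tag{5}$$

We combine this with a linear bound for differences of Hellinger losses, of the kind used by Baraud (2011). For $\chi\ge0$ and $s=\sqrt{2g}/(1+\chi)$, expanding the squares gives

$$(1+\chi)(s-r)^2-(\sqrt{2g}-r)^2=2\chi f-\frac{2\chi g}{1+\chi}\le2\chi(f-g)+2\chi^2g. \tag{6}$$

By (5) and (6), in the absence of sampling error the correction lowers the ISE by at least $2S$, whatever the density.

Sampling error adds a small remainder. To remove it, take $\varepsilon=1/\log n$ and taper the correction when $\hat S$ is very small:

$$\lambda(s):=\min\{1,\;nhs\log n\}^{\log n},\qquad r^*:=\frac{\hat r_K}{1+\lambda(\hat S)\hat\psi+n^{-5}}. \tag{7}$$

**Theorem 3** *Assume (A1).*

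*(i) There is a constant $C$, depending only on $C_0$, such that for every $n$, every $\varepsilon\in(0,1]$ and every density $f$,*

$$\mathrm{MISE}[\tilde r]\le\mathrm{MISE}[\hat r_K]-2(1-\varepsilon)\mathrm E\hat S+C\varepsilon^{-7/3}(nh)^{-4/3}.$$

*(ii) Let $\gamma>0$ and $\varepsilon=1/\log n$. There is $n_0$, depending only on $C_0$ and $\gamma$, such that whenever $n\ge n_0$ and $n^{-1+\gamma}\le h\le n^{-\gamma}$,*

$$\mathrm{MISE}[r^*]<\mathrm{MISE}[\hat r_K]-2(1-3\varepsilon)\mathrm E[\lambda(\hat S)\hat S]\le\mathrm{MISE}[\hat r_K]$$

*for every density $f$.*

The proof is in Appendix C. As in Stein (1981), the unknown parameter is eliminated from the risk difference. Here this is done by exchanging observations. The same proof gives a result for the Kullback–Leibler loss, with an estimator that integrates to one.

**Corollary 2** *Under the conditions of Theorem 3(ii), let $f^*$ be the density proportional to $\hat g\exp\{-2\lambda(\hat S)\hat\psi\}$. For every density $f$,*

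$$\mathrm E\int f\log\frac f{f^*}\le\mathrm E\int f\log\frac f{\hat g}-2(1-\varepsilon)\mathrm E[\lambda(\hat S)\hat S]+2n^{-10}.$$

### 3.2 Size of the improvement

**Theorem 4** *Assume (A1) and take $\varepsilon=1/\log n$. Both statements below hold for $r^*$ and for $\tilde r$.*

*(i) If (A2) holds and $f$ is continuous, then*

$$\liminf_{n\to\infty}h^{-4}\{\mathrm{MISE}[\hat r_K]-\mathrm{MISE}[r^*]\}\ge\frac{16}9B(f).$$

*(ii) If $r$ has bounded variation and at least one jump, and $h\asymp n^{-1/2}$, then*

$$\limsup_{n\to\infty}\mathrm{MISE}[r^*]/\mathrm{MISE}[\hat r_K]<1.$$

The proof is in Appendix D. By part (i), whenever the kernel estimator attains the rate $n^{-4/5}$ at a continuous nonuniform density, the correction removes a positive fraction of its MISE. Under (A3), we have $16B(f)/9=J_1-J_{1/3}$, so the correction achieves the full gain of the cube root scale. Part (ii) shows that a first-order gain does not require smoothness.

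The next theorem shows that a constant factor is all that a dominating estimator can gain. It also explains why the corrected diagram does not have unit area.

**Theorem 5** *Assume (A1) and (A2). Let $\check r_n$ be any estimators such that, for all large $n$, $\mathrm{MISE}[\check r_n]\le\mathrm{MISE}[\hat r_K]$ for every density. At every $f$ satisfying (A3),*

$$\liminf_{n\to\infty}h^{-4}\int(\mathrm E\check r_n-r)^2\ge\int_{\{f''<0\}}\frac{(f'')^2}{2f}.$$

*The right-hand side is positive unless $f$ is uniform. If $\check r_n$ always has unit area, that is, $\int\check r_n^2=2$, it can be replaced by $J_1$.*

The proof is in Appendix E. It hides narrow spikes in the density, as in the lower bounds of Bousquet et al. (2019) and Modak et al. (2026).

## 4 Application to the von Mises density

Let $f$ be the von Mises density with concentration $\kappa$. Put $q:=I_2(\kappa)/I_0(\kappa)$, where $I_j$ is the modified Bessel function. We have $r'/r=-(\kappa/2)\sin\theta$ when the mean direction is zero, and

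$$\mathrm E\sin^4\theta=3q/\kappa^2,\qquad \mathrm E\sin^2\theta\cos\theta=q/\kappa,\qquad \mathrm E\cos^2\theta=(1+q)/2.$$

Hence $B(f)=3\kappa^2q/8$ and $R(r'')=\kappa^2(2+q)/8$, and (4) gives

$$\frac{J_1}{J_{1/3}}=\frac{3(1+3q)}{3+q}.$$

For a fixed kernel shape, the minimum over $h$ of the leading terms in (2) is proportional to $J_p^{1/5}n^{-4/5}$. The kernel estimator therefore needs asymptotically $(J_1/J_{1/3})^{1/4}$ times as many observations to match the cube root scale.

**Table 1** Asymptotic comparison under the von Mises density

| $\kappa$ | 1 | 2 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $J_1/J_{1/3}$ | 1.28 | 1.73 | 2.41 | 2.70 | 3 |
| Sample size ratio | 1.06 | 1.15 | 1.25 | 1.28 | 1.32 |

The ratio is unbounded over smooth densities. With $y=f^{1/3}$, the constants $J_{1/3}$ and $B(f)$ are proportional to $\int y(y'')^2$ and $\int(y')^4/y$, respectively. For $y\propto(\delta^2+\sin^2\theta)^{1/2}$, the first stays bounded as $\delta\to0$, whereas the second grows like $\log(1/\delta)$.

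## 5 Conclusion

Under the MISE of the radius, averaging radii is asymptotically better than averaging areas at every smooth positive nonuniform density, and averaging cube roots of the areas is better still. The last gain can be obtained without a loss at any density. The estimator (7) achieves it with the original kernel and bandwidth, and uses no pilot estimate or sample splitting.

Several questions remain. Our bandwidths are deterministic, and we have not evaluated $n_0$ or tuned the taper for small samples. Theorems 4 and 5 bound the largest gain available to a dominating estimator from both sides, but do not determine it. Finally, the identity (5) is one-dimensional, so spherical data would need a different argument.

## Appendix A

**Proof of Theorem 1** Let $b\asymp n^{-1/2}$ be the bin width, $\hat f_b$ the histogram, and $f_b$ its expectation. Put $\Phi(x):=\varphi(\sqrt{2x})$, so that $\Phi'(f)=\varphi'(r)/r$.

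By Bernstein's inequality, the event $\|\hat f_b-f_b\|_\infty\le n^{-1/4}\log n$ fails with probability smaller than any power of $1/n$. The estimator lies between the smallest and largest values of $\hat r_b$, so it is at most $\sqrt{2/b}$. The complement of this event is therefore negligible. On the event, no bin is empty for large $n$, and uniformly in $\theta$,

$$K*\Phi(\hat f_b)=K*\Phi(f_b)+Z+O(n^{-1/2}\log^2n),\qquad Z:=K*\{\Phi'(f_b)(\hat f_b-f_b)\}.$$

The remainder is $o(h^2)$. Also $|Z|=O(1/b)$ always, so the excluded event does not affect its moments.

The function $\Phi(f_b)-\Phi(f)$ is $O(b)$ and has integral $O(b^3)$ over each bin. Its integral over any arc is thus $O(b^2)$. Since $K$ has total variation at most $2C_0/h$, its convolution with $K$ is $O(b^2/h)=o(h^2)$. Taylor's formula and (A2) now give

$$K*\Phi(f_b)=\varphi(r)+h^2(\varphi\circ r)''+o(h^2).$$

Let $K_\theta^b$ be the binwise average of $K(\theta-\cdot)$. Then $Z(\theta)$ is the centered sample mean of $\Phi'(f_b)K_\theta^b$, and

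$$R\{K_\theta^b-K(\theta-\cdot)\}=O(b/h^2)=o(1/h).$$

Assumption (A1) and Chebyshev's inequality show that $R(K)\asymp1/h$ and that $K^2/R(K)$ concentrates at zero. Hence, uniformly in $\theta$,

$$\operatorname{Var}Z=\{1+o(1)\}\frac{\Phi'(f)^2fR(K)}n=\{1+o(1)\}\frac{\varphi'(r)^2R(K)}{2n}.$$

On the event above, $K*\Phi(\hat f_b)\to\varphi(r)$ uniformly. Applying the mean value theorem to $\varphi^{-1}$, squaring and integrating proves (2).

For $\hat r_K$, use the same argument with $\mathrm E\hat g=f+h^2f''+o(h^2)$, $\operatorname{Var}\hat g\sim fR(K)/n$, and Bernstein's inequality for $\hat g(\theta)$.

Finally, periodicity gives $2\int a(r)(r')^2r''=-\frac23\int a'(r)(r')^4$, which proves (3). □

## Appendix B

**Proof of Theorem 2** We first show that $J_{\varphi_1}\le J_\varphi$ for all $f$ if and only if $V_{\varphi_1}\le V_\varphi$ on $(0,\infty)$. Sufficiency follows from (3).

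Suppose that $V_{\varphi_1}(\rho)>V_\varphi(\rho)$ at some $\rho$. Choose a smooth positive density whose radius equals $\rho$ on a short arc $I$. Add $j^{-3/2}\{\zeta(\theta)\sin j\theta\}'$ to it, where $\zeta\ne0$ is smooth and supported in $I$. For large $j$, the result is a positive density. Its radius $r_j$ tends uniformly to $\rho$ on $I$, is unchanged elsewhere, and satisfies $\int_I(r_j')^4\to\infty$. By (3), $J_{\varphi_1}>J_\varphi$ for large $j$. This proves necessity. It follows that $\varphi_1$ improves $\varphi$ exactly when $V_{\varphi_1}\le V_\varphi$ and the two functions differ.

Put $u:=(\varphi')^{-3/2}$, so that $V_\varphi=4u''/(9u)$. Introduce the coordinate

$$x(\rho):=\int_1^\rho u^{-2}=\int_1^\rho(\varphi')^3.$$

Up to additive constants, scales $\varphi_1$ correspond to positive $C^2$ functions $y$ on the range of $x$, through $(\varphi_1')^{-3/2}=u\,y(x)$. Differentiation gives

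$$V_{\varphi_1}-V_\varphi=\frac{4y''(x)}{9u^4y(x)}.$$

An improvement therefore exists exactly when the range of $x$ carries a positive concave $C^2$ function that is not affine. There is none on the whole line. If the range has a finite endpoint $x_0$, then $y=|x-x_0|^{1/2}$ is such a function.

For power scales, $(\varphi')^3=\rho^{6p-3}$, and both integrals diverge only when $p=1/3$. □

## Appendix C

We need one more identity. For finite signed measures $\mu$ and $\nu$, write $g_\mu=K*\mu$ and $G_\mu=L*\mu$, and similarly for $\nu$. Let $I=(\alpha,\beta)$ be an arc whose endpoints are not atoms. Then

$$\int_I(G_\mu g_\nu+G_\nu g_\mu)=[G_\mu G_\nu]_\alpha^\beta+\iint L(x-y)\{1_I(x)-1_I(y)\}\,d\nu(x)d\mu(y). \tag{8}$$

Indeed, $dG_\mu=g_\mu d\theta-d\mu$, and the convention $L(0)=0$ makes $G_\mu$ equal to the midpoint of each of its jumps. With midpoint values, the product rule holds for functions of bounded variation. It gives (8) because $L$ is odd.

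**Proof of Theorem 3** In this proof, $C$ depends only on $C_0$. Part (i) is trivial when $\varepsilon^{-3/2}/(nh)$ exceeds a fixed positive constant, because $\mathrm{ISE}[\tilde r]\le4$ and, as Step 2 shows, $\hat S\le1/2$. We may thus assume that this ratio is small. It is also small in part (ii).

Take $N=n+1$ independent observations, which are distinct almost surely, and put

$$\mu:=\frac1n\sum_{j=1}^N\delta_{\theta_j},\qquad \mu_i:=\mu-\frac1n\delta_{\theta_i}.$$

Quantities without a subscript refer to $\mu$, and those with subscript $i$ refer to $\mu_i$. Write $\operatorname{av}$ for the average over $i=1,\dots,N$, and define

$$d_i:=\psi_i(\theta_i)-\int\psi_ig_i+(2-\varepsilon)S_i.$$

Each $\mu_i$ has the law of $P_n$ and is independent of $\theta_i$. Therefore

$$\mathrm E\Big[\lambda(\hat S)\Big\{\int\hat\psi(f-\hat g)+(2-\varepsilon)\hat S\Big\}\Big]=\mathrm E\operatorname{av}\lambda(S_i)d_i, \tag{9}$$

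and the same holds with $\lambda\equiv1$. We bound the average on the right for every configuration of distinct observations.

*Step 1: Removing one observation.* Since $T(x)\ge1/2-C_0|x|/h$, we have $\int T\ge h/(4C_0)$. Thus $M\ge M_i\ge1/(8\pi C_0)$. The definitions also give

$$|G|\le hM,\qquad |G-G_i|\le\frac1{2n},\qquad M-M_i\le\frac1{2nh},\qquad 0\le\inf g-\inf g_i\le\frac{C_0}{nh},$$

and $\inf g\le1/\pi$.

With $\nu=(\mu+\mu_i)/2$,

$$Gg-G_ig_i=n^{-1}\{G_\nu K(\cdot-\theta_i)+g_\nu L(\cdot-\theta_i)\}.$$

Apply (8) to $\nu$ and $\delta_{\theta_i}$. Each of its two right-hand terms has absolute value at most $hM$. Hence $|Q-Q_i|\le4M/(nh)$, and so $|W-W_i|\le CM^2/(nh)$. Both $W$ and $W_i$ are at least $\varepsilon M^2/C$. It follows that, at every point of the circle,

$$\psi,\psi_i\le\frac1{3\varepsilon},\qquad |\sqrt\psi-\sqrt{\psi_i}|\le\eta:=\frac{C}{\varepsilon^{3/2}nh}, \tag{10}$$

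where we may assume $\eta\le1$.

*Step 2: Identity (5) with atoms.* Between observations, $G'=g$. At $\theta_i$, the function $G^3$ jumps by $-\{3G(\theta_i)^2+1/(4n^2)\}/n$. Integrate $d(G^3/W)$ around the circle, divide by $9h^2$, and drop the positive terms arising from $1/(4n^2)$. This gives

$$\int\psi\,d\mu\le\int\psi g-2S. \tag{11}$$

In particular, $2S\le\int\psi g\le\sqrt{2S}$, so $S\le1/2$. The same argument gives $S_i\le1/2$. This step does not require $\eta$ to be small.

*Step 3: Proof of (i).* Put

$$d_i^0:=\psi(\theta_i)-\int\psi g_i+(2-\varepsilon)\int\psi^2g_i.$$

We have $\operatorname{av}g_i=(n/N)g$, $g_i\le g$ and $\int g_i=1$. By (11) and the Cauchy–Schwarz inequality,

$$\operatorname{av}d_i^0\le-\frac{\varepsilon S}2,\qquad \operatorname{av}\psi(\theta_i)\le\operatorname{av}\int\psi g_i\le\sqrt S. \tag{12}$$

By (10), $|\psi_i-\psi|\le2\eta\sqrt\psi+\eta^2$. Minkowski's inequality in $L_4(g_i)$ also gives

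$$\Big|S_i^{1/4}-\Big(\int\psi^2g_i\Big)^{1/4}\Big|\le\eta. \tag{13}$$

These bounds, (12) and $S\le1/2$ imply

$$\operatorname{av}|d_i-d_i^0|\le C(\eta S^{1/4}+\eta^2). \tag{14}$$

By Young's inequality,

$$\operatorname{av}d_i\le-\frac{\varepsilon S}2+C(\eta S^{1/4}+\eta^2)\le C\varepsilon^{-1/3}\eta^{4/3}. \tag{15}$$

Insert (15) in (9) with $\lambda\equiv1$, and use (6) with $\chi=\hat\psi$. This proves (i).

*Step 4: The taper.* Put $\ell:=\log n=1/\varepsilon$ and $s_1:=n^{-\gamma/4}/(nh)$. The bandwidth condition gives

$$\eta s_1^{-3/4}\le C\ell^{3/2}n^{-\gamma/16}=:\omega,\qquad n^{-1}\le n^{-3\gamma/4}s_1. \tag{16}$$

All statements below hold for $n\ge n_0(C_0,\gamma)$. Note that $|d_i|\le C\ell$.

If $S<s_1$, then (13) gives $S_i\le2s_1$. Hence

$$\operatorname{av}\lambda(S_i)d_i\le C\ell(2\ell n^{-\gamma/4})^\ell\le n^{-10}.$$

Suppose that $S\ge s_1$, so that $\eta\le\omega S^{3/4}$. Put $e_i:=n^{-1}\int\psi^2K(\cdot-\theta_i)$. Then $\int\psi^2g_i=S-e_i$ and $\sum_ie_i=S$. By (13),

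$$S_i\le(1+C\omega)S,\qquad |S_i-S|\le C\omega S^{3/2}+e_i.$$

The ratio $\lambda(S_i)/\lambda(S)$ lies between $1$ and $(S_i/S)^\ell$. Since $\ell\omega\le1$,

$$|\lambda(S_i)-\lambda(S)|\le C\ell\lambda(S)(\omega\sqrt S+e_i/S).$$

Moreover, (12) and (14) give $\operatorname{av}|d_i|\le C\sqrt S$. Together with the first inequality in (15), these bounds yield

$$\operatorname{av}\lambda(S_i)d_i\le\lambda(S)\Big(-\frac S{2\ell}+C\ell\omega S+\frac{C\ell^2}n\Big)\le0,$$

where the last step uses (16). In both cases, (9) gives

$$\mathrm E\Big[\lambda(\hat S)\int\hat\psi(f-\hat g)\Big]\le-(2-\varepsilon)\mathrm E[\lambda(\hat S)\hat S]+n^{-10}. \tag{17}$$

*Step 5: Proof of (ii).* Use (6) with $\chi=\lambda(\hat S)\hat\psi+n^{-5}$. We have $\chi\ge n^{-5}$, $\int(f-\hat g)=0$, and

$$\int\chi^2\hat g\le(1+\varepsilon)\lambda(\hat S)\hat S+(1+\ell)n^{-10}.$$

Thus (17) implies

$$(1+n^{-5})\mathrm{MISE}[r^*]\le\mathrm{MISE}[\hat r_K]-2(1-2\varepsilon)\mathrm E[\lambda(\hat S)\hat S]+C\ell n^{-10}. \tag{18}$$

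It remains to absorb the last term. Let $k:=\int K(x)\cos x\,dx$ and $z:=\int e^{i\theta}f(\theta)d\theta$. Then $4h^2/\pi^2\le1-k\le h^2$. Since $(\int|\hat g-f|)^2\le2\,\mathrm{ISE}[\hat r_K]$,

$$2\,\mathrm{MISE}[\hat r_K]\ge\mathrm E\Big|\int e^{i\theta}(\hat g-f)\Big|^2=(1-k)^2|z|^2+\frac{k^2(1-|z|^2)}n\ge cn^{-4}$$

for an absolute constant $c>0$ and every $f$. The last term of (18) is therefore strictly less than $n^{-5}\mathrm{MISE}[\hat r_K]$. Dividing by $1+n^{-5}$ proves (ii). □

**Proof of Corollary 2** Put $\chi=\lambda(\hat S)\hat\psi$. Replacing $\hat g$ by $f^*$ adds the bounded quantity $2\int\chi f+\log\int\hat ge^{-2\chi}$ to the loss. By $\log x\le x-1$ and $e^{-2\chi}\le1-2\chi+2\chi^2$, this is at most $2\int\chi(f-\hat g)+2\lambda(\hat S)\hat S$. Now apply (17). □

## Appendix D

**Proof of Theorem 4** We have $\lambda(s)s\ge s-1/(nh\log n)$. By Theorem 3, either estimator gains at least

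$$\{2-o(1)\}\mathrm E\hat S-o\{(nh)^{-1}\}.$$

It is enough to bound $\mathrm E\hat S$ from below. We use $\int T\le\sqrt2h$ and $\int_{-\pi}^\pi|x|T(x)dx=h^2$. Quantities without hats now refer to $\mu=f\,d\theta$, for which

$$G(\theta)=\int_0^\pi T(u)\{f(\theta+u)-f(\theta-u)\}du. \tag{19}$$

*(i)* We first show that $\hat g\to f$ and $\hat W\to f^2$ uniformly in probability.

By (A2), the probability density $2uT(u)/h^2$ on $(0,\pi)$ concentrates at zero. If $f$ is a trigonometric polynomial, (19) gives $G/h^2\to f'$ uniformly, and hence $Q\to f^2-f(0)^2$ uniformly. For measures with bounded signed densities $f_1$ and $f_2$, the right-hand side of (8) is at most $6h^2\|f_1\|_\infty\|f_2\|_\infty$ in absolute value. Uniform approximation therefore extends the convergence of $Q$ to every continuous $f$.

Let $D$ be the supremum of $|P_n(I)-\int_If|$ over arcs, so that $D=O_p(n^{-1/2})$. The total variations of $L$, $T$ and $K$ give

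$$\|\hat G-G\|_\infty=O(D),\qquad \|\hat g-g\|_\infty+|\hat M-M|=O(D/h).$$

Since $G=O(h)$, we obtain $\|\hat Q-Q\|_\infty=O(D/h^2)=o_p(1)$. Also $g\to f$ uniformly, $M=O(1)$ and $\varepsilon\to0$. This proves the claimed convergence.

Choose $\delta_n\downarrow0$ so slowly that $\hat g^2\le\hat W+\delta_n$ everywhere with probability tending to one. Put $Y_n:=(\hat W+\delta_n)^{1/8}$. On that event, the relation $\hat W'=2\hat G\hat g/h^2$ gives

$$\hat S=\frac{h^4}{144}\int_{\{\hat g>0\}}\frac{(\hat W')^4}{\hat g^3\hat W^2}\ge\frac{256}9h^4\int(Y_n')^4.$$

Now $Y_n\to f^{1/4}$ uniformly in probability. The functional $Y\mapsto\int(Y')^4$, set to infinity when $Y$ is not absolutely continuous, is lower semicontinuous under uniform convergence. Fatou's lemma gives $\liminf h^{-4}\mathrm E\hat S\ge8B(f)/9$. Since $(nh)^{-1}\asymp h^4$, part (i) follows.

*(ii)* Here constants may depend on $f$. First,

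$$\mathrm E(\sqrt{\hat g}-\sqrt g)^2\le\frac{\operatorname{Var}\hat g}{g}\le\frac{K(0)}n$$

where $g>0$, and the left-hand side vanishes where $g=0$. The triangle inequality in $L_2(K)$ and the bounded variation of $r$ give

$$R(\sqrt{2g}-r)\le\int K(u)R\{r(\cdot-u)-r\}du=O(h).$$

Thus $\mathrm{MISE}[\hat r_K]=O(h)$, and it suffices to show $\mathrm E\hat S\ge ch$.

By reflection, assume $f(\theta_0+)>f(\theta_0-)$. We have $\int_0^\pi T\ge h/(8C_0)$, whereas $\int_\delta^\pi T=O(h^2)$ for fixed $\delta>0$. By (19), $G(\theta_0)\ge ch$ for large $n$. Since $G'=g-f$ is bounded, both $G/h$ and $g$ are bounded away from zero on an arc $[\theta_0,\theta_0+c'h]$. The variances of $\hat G/h$ and $\hat g$ are uniformly $O\{(nh)^{-1}\}$.

By Bernstein's inequality and a covering by $O(1/h)$ arcs, with probability tending to one every arc of length $h$ has empirical mass at most $Ch$. On this event, the monotonicity of $T$ and (8) give

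$$\hat M\le C\sum_{0\le j\le\pi/h}T(jh)\le C,\qquad \|\hat Q\|_\infty\le2\hat M^2+C\sum_{0\le j\le\pi/h}(j+1)T(jh)\le C.$$

For the second bound, a pair contributing to the double integral in (8) lies on opposite sides of an endpoint of $I$. We group such pairs by their distances from that endpoint, in steps of $h$.

Hence $\hat W\le C$ with probability tending to one. It follows that $\mathrm E[\hat\psi^2\hat g]\ge c$ throughout $[\theta_0,\theta_0+c'h]$, and so $\mathrm E\hat S\ge ch$. □

## Appendix E

**Proof of Theorem 5** Fix a large $n$, a density $f$ satisfying (A3), and a measurable set $A$ of positive measure. Divide $A$ into $j$ cells of equal probability, and divide each cell into $k$ parts of equal probability. Choose one part in each cell, uniformly and independently. Let $f_\circ$ equal $kf$ on the chosen parts, zero on the rest of $A$, and $f$ outside $A$. This is a density. Draw the sample from it, and put $r_\circ:=\sqrt{2f_\circ}$.

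Let $\Omega$ be the event that no cell contains two observations. Its complement has probability at most $n^2/j$. On $\Omega$, the marginal law of the sample coincides with its law under $f$. Given the sample, the choices in unvisited cells remain uniform, and the visited cells have total probability at most $n/j$. Therefore

$$\big\|\mathrm E(r_\circ\mid\text{sample})-r_k\big\|_2\le2\sqrt{2n/j},\qquad r_k:=r(1_{A^c}+k^{-1/2}1_A).$$

Domination gives $\mathrm{MISE}[\check r_n]\le4$, so $\mathrm E_fR(\check r_n)<\infty$. Restrict the nonnegative loss to $\Omega$ and let $j\to\infty$. The MISE of $\check r_n$, averaged over $f_\circ$, has lower limit at least

$$\mathrm E_fR(\check r_n)-2\int r_k\,\mathrm E_f\check r_n+2.$$

For $\hat r_K$, the loss is bounded by 4, so the averaged MISE converges to the corresponding expression.

Apply domination to each $f_\circ$ and then let $k\to\infty$. With $\Delta:=\mathrm E_f\check r_n-\mathrm E_f\hat r_K$, we obtain

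$$\mathrm E_fR(\check r_n)-2\le2\int_{A^c}r\Delta. \tag{20}$$

Equivalently, with both risks evaluated at $f$,

$$\mathrm{MISE}[\check r_n]+2\int_Ar\Delta\le\mathrm{MISE}[\hat r_K]. \tag{21}$$

These inequalities also hold when $A$ is null, by domination at $f$ itself.

Take $A=\{\Delta>0\}$. Since $r$ is bounded away from zero, (21) and Theorem 1 give $\int\Delta_+=O(h^4)$. Thus $h^{-2}\Delta_+\to0$ in measure. Also, uniformly in $\theta$,

$$\mathrm E_f\hat r_K=\sqrt{2K*f}+O\{(nh)^{-1}\}=r+h^2f''/r+o(h^2).$$

Hence $h^{-2}(\mathrm E_f\check r_n-r)$ is at most $f''/r$ plus a term that tends to zero in measure. Fatou's lemma on $\{f''<0\}$ proves the first assertion.

If $\check r_n$ has unit area, the left-hand side of (20) is zero. The same choice of $A$ then shows that $\Delta\ge0$ almost everywhere. Consequently $h^{-2}\Delta\to0$ in measure, and Fatou's lemma gives the lower bound $\int(f''/r)^2=J_1$. □
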